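# Arbitrary Uncertainty Sets Are Tractable to Second Order: The Approximation Threshold of Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust Markov decision processes (MDPs) are NP-hard when the uncertainty is coupled across states. We determine, up to a constant factor, how accurately they can be solved in polynomial time. Normalize returns to $[0,1]$, and let every transition row lie within squared Hellinger distance $c$ of its nominal value. Planning in the nominal model or over the rectangular hull can lose order $\sqrt{c/(1-\gamma)}$. We give one concave program whose solution is a stationary policy that loses at most $28c/(1-\gamma)$ against all history-dependent policies. The uncertainty set is arbitrary and is accessed only through linear minimization. Improving the error beyond a constant factor is NP-hard, for every $\gamma\geq 1/2$ and $c\le 1-\gamma$. More generally, the error against a given policy depends only on the uncertainty that this policy meets in the nominal model. The same program improves an incumbent policy in all models simultaneously, by the largest possible margin up to an error of the same order.**

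***Index Terms*—Robust MDP, non-rectangular uncertainty, monotone policy improvement, hidden convexity, hardness of approximation.**

## I. Introduction

A robust MDP asks for the policy with the best worst-case return over a set of transition kernels. Dynamic programming solves the problem when the set is rectangular, meaning that the adversary chooses separately at each state [1]–[3]. In full generality, it applies to no other sets [4]. Many natural sets are not rectangular, including a slip probability shared by all cells of a grid, a joint confidence region, and a finite list of simulators. For general sets, evaluating one policy is strongly NP-hard and optimal policies may need memory [3]. Policy optimization remains hard even when evaluation is easy [5], [6].

Our starting point is the manuscript on robust conservative policy iteration (RCPI) [7]. Working with rectangular divergence balls, it seeks a lower bound on the robust return with three features. The bound should involve only the nominal model, charge a quadratic penalty for a change of kernel, and leave the adversary with a convex problem. For the last feature, [7, Theorem 4] asserts that the return is convex in the kernel. This is not true: two consecutive transitions that succeed with probabilities $\theta_1$ and $\theta_2$ give a return proportional to $\theta_1\theta_2$.

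We show that a lower bound with all three features nevertheless exists, for every uncertainty set. It is also concave in the agent's variables, so it can be maximized globally. Its error is the smallest attainable in polynomial time, up to a constant factor, unless P = NP.

### A. Contributions

Write $H=1/(1-\gamma)$.

- We construct a surrogate that is concave in the agent's variables and affine in the kernel. It never overestimates the return. For every policy, it is accurate to second order in all kernels at once (Theorem 1).
- We obtain a polynomial-time algorithm with error $28cH$ for every uncertainty set of radius $c$ that admits linear minimization. It needs no assumption of convexity, mixing, support or coverage. It also handles improvement over an incumbent policy and, for finite lists of models, minimax regret (Theorem 2).
- We prove that error below a constant times $\min\{1,cH\}$ is NP-hard to achieve, and cannot be achieved by stationary policies at any computational cost. Nominal planning and rectangular relaxation can lose the square root of this quantity (Theorem 3).

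For confidence regions built from $n$ samples per state-action pair, $c$ scales as $1/n$. The computational error therefore falls from order $n^{-1/2}$, which is as large as the uncertainty itself, to order $n^{-1}$.

### B. Related Work

*a) Non-rectangular uncertainty:* Efficient methods exist for special couplings [8], [9]. General sets are treated in [3] by conservative approximation. The closest general guarantee is due to Li, Kuhn and Sutter [10]. They give an inefficient global method for policy evaluation, and an efficient one whose error bound is proportional to a degree of non-rectangularity. That quantity is in general of first order in the size of the set. Kitamura et al. [6] refute earlier claims that subgradient methods find optimal policies for general sets. We know of no earlier polynomial-time algorithm with a second-order error for arbitrary sets.

*b) Policy improvement:* The surrogates of [11], [12] and [7] are local in the policy, whereas ours is global. Petrik, Ghavamzadeh and Chow [13] study the largest improvement over an incumbent that holds in all models. They show that it is NP-hard to compute even for rectangular sets.

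*c) Expansions and variational bounds:* Expanding the return in the kernel is classical [14]–[16]. An expansion alone does not give an efficient planner, because its linear term multiplies the policy's visitation measure by its value function. We borrow three ideas to deal with this product. Reward-weighted trajectories come from expectation-maximization approaches to control [17], [18]. A lower bound on the log-return that uses auxiliary dynamics appears in [19]. Concave entropy programs over flows appear in risk-sensitive control [20]. Our new step, Lemma 2, makes such a bound affine in the kernel at the price of a squared Hellinger distance.

## II. Preliminaries

### A. Robust reinforcement learning

Let $\mathcal S$ and $\mathcal A$ be finite, with initial state $s_0$, reward $r:\mathcal S\times\mathcal A\to[0,1]$, discount $\gamma\in(0,1)$ and nominal kernel $P_0$. An *uncertainty* is an array $u$ such that $P_u=P_0+u$ is a kernel. Policies may be randomized and history-dependent unless we call them stationary. For a nonempty compact set $\mathcal U$ of uncertainties, define

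$$J(\pi,u)=(1-\gamma)\,\mathbb E_{\pi,P_u}\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad \eta(\pi)=\min_{u\in\mathcal U}J(\pi,u).$$

The nominal visitation measure is

$$\rho_\pi(s,a)=\sum_{t\geq 0}\gamma^t\Pr\nolimits_{\pi,P_0}(s_t=s,\ a_t=a).$$

Its total mass is $H$.

### B. Measuring the uncertainty

The squared Hellinger distance of a row from its nominal value is

$$h_u(s,a)=\sum_{s'}\Big(\sqrt{P_u(s'|s,a)}-\sqrt{P_0(s'|s,a)}\Big)^2 .$$

It is at most the $\ell_1$ distance, and at most the Kullback–Leibler and $\chi^2$ divergences in either direction. Our upper bounds therefore apply to all of these.

Call a pair $(u,b)$ *admissible* if $h_u\le b$ entrywise. The input is a compact set $\mathcal W$ of admissible pairs, with $b\le2$, whose projection onto the first component is $\mathcal U$. Define

$$\kappa(\pi)=\max_{(u,b)\in\mathcal W}\langle\rho_\pi,b\rangle .$$

For statements about running time, the data are rational. We assume that the minimum of a linear function over $\mathcal W$ can be computed within $\delta$ in time polynomial in the input length and $\log(1/\delta)$. The following cases are typical.

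1. If $h_u\le c$ on $\mathcal U$, take $\mathcal W=\mathcal U\times\{c\mathbf 1\}$. Then $\kappa(\pi)=cH$.
2. If $\mathcal U$ is a finite list, pair each $u$ with $b=h_u$.
3. If $\sum N(s,a)h_u(s,a)\le\beta$ on $\mathcal U$, take $\mathcal W=\mathcal U\times\{0\le b\le2:\langle N,b\rangle\le\beta\}$. This covers joint likelihood regions with counts $N$, and gives $\kappa(\pi)\le\beta\max_{s,a}\rho_\pi(s,a)/N(s,a)$, with $0/0=0$.

## III. The Second-Order Robust Planning Algorithm

### A. Deriving the surrogate

Let $D_\pi(u)$ be the first-order term of $J(\pi,u)$ at $u=0$. For a stationary policy with normalized nominal value function $v^\pi$, it is

$$D_\pi(u)=\gamma\sum_{s,a,s'}\rho_\pi(s,a)\,u(s'|s,a)\,v^\pi(s').$$

The general definition is (7) in Appendix A.

**Lemma 1.** *For every policy $\pi$ and every uncertainty $u$,*

$$|J(\pi,u)-J(\pi,0)-D_\pi(u)|\le14\langle\rho_\pi,h_u\rangle .$$

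*Proof.* See Appendix A. □

This makes the adversary's problem linear. To make the agent's problem concave, we treat the products of visitation and value as variables in their own right.

Read discounting as random stopping. Put $\mathcal Y=\mathcal S\cup\{\bot\}$, and define

$$p_u(s'|s,a)=\gamma P_u(s'|s,a),\qquad p_u(\bot|s,a)=1-\gamma .$$

If stopping at $(s,a)$ pays $1+r(s,a)$, the expected payment is $1+J(\pi,u)$, and all continuation values lie in $[1,2]$.

Let $\mathcal X$ be the set of triples $x=(\lambda,q,z)$ that satisfy, for all $s\in\mathcal S$, $a\in\mathcal A$ and $y\in\mathcal Y$,

$$1\le\lambda\le2,\qquad \tfrac12 q(s,a)\le z(s,a,y)\le2q(s,a),\tag{1}$$

$$\sum_{y}p_0(y|s,a)z(s,a,y)=q(s,a),\tag{2}$$

$$\sum_a q(s,a)=\lambda\mathbf 1\{s=s_0\}+\sum_{\bar s,\bar a}p_0(s|\bar s,\bar a)z(\bar s,\bar a,s).\tag{3}$$

Informally, $q$ and $z$ are the visitation measure multiplied by the continuation value before and after a transition.

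Constraint (1) forces $q\ge0$. Summing (2) and (3) gives $(1-\gamma)\sum_{s,a} z(s,a,\bot)=\lambda$, and hence $\sum_{s,a} q(s,a)\le4H$. Thus $\mathcal X$ is a polytope. Each $x\in\mathcal X$ defines a stationary policy by $\pi_x(a|s)\propto q(s,a)$, taken to be uniform where $q(s,\cdot)=0$.

The surrogate is

$$L(x;u,b)=L_0(x)+\gamma\sum_{s,a,s'}u(s'|s,a)z(s,a,s')-7\langle q,b\rangle,\tag{4}$$

where

$$\begin{aligned}L_0(x)={}&\lambda-1-\lambda\log\lambda+(1-\gamma)\sum_{s,a}z(s,a,\bot)\log\big(1+r(s,a)\big)\\&-\sum_{s,a,y}p_0(y|s,a)\,z(s,a,y)\log\frac{z(s,a,y)}{q(s,a)} .\end{aligned}$$

Terms with $q(s,a)=0$ are zero. Since $z\log(z/q)$ is jointly convex, $L$ is continuous and concave in $x$. It is affine in $(u,b)$.

**Theorem 1.**

*(i) For every $x\in\mathcal X$ and every admissible $(u,b)$,*

$$J(\pi_x,u)\ge L(x;u,b).$$

*(ii) For every policy $\pi$ there is a point $x^\pi\in\mathcal X$, with $q\le2\rho_\pi$, such that for every admissible $(u,b)$,*

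$$L(x^\pi;u,b)\ge J(\pi,u)-28\langle\rho_\pi,b\rangle .$$

*Proof.* See Appendix B. □

The theorem makes no reference to an uncertainty set. In particular, every history-dependent policy $\pi$ has a single stationary replacement that loses at most $28\langle\rho_\pi,h_u\rangle$ under every kernel $P_u$.

To improve a stationary incumbent $\bar\pi$, we compare the surrogate with

$$B(u,b)=J(\bar\pi,0)+D_{\bar\pi}(u)+14\langle\rho_{\bar\pi},b\rangle,\tag{5}$$

which is an upper bound on $J(\bar\pi,u)$ by Lemma 1. Without an incumbent, we set $B=0$. In both cases we solve

$$\max_{x\in\mathcal X}f(x),\qquad f(x)=\min_{(u,b)\in\mathcal W}\big[L(x;u,b)-B(u,b)\big].\tag{6}$$

The lower level has a linear objective, and the upper level is a concave maximization.

**Algorithm 1** Second-order robust planning

1. If an incumbent $\bar\pi$ is given, evaluate it in the nominal model and form (5). Otherwise set $B=0$.
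2. Compute $\hat x\in\mathcal X$ and a number $\ell$ with $\max_{\mathcal X}f-\epsilon\le\ell\le f(\hat x)$.
3. If an incumbent is given and $\ell\le0$, return $\hat\pi=\bar\pi$. Otherwise return $\hat\pi=\pi_{\hat x}$. Also return $\ell$.

### B. Properties of the algorithm

**Theorem 2.** *Algorithm 1 can be run in time polynomial in the input length and $\log(1/\epsilon)$. Its output is stationary, and the following bounds hold for all policies $\pi$ simultaneously.*

*(i) Without an incumbent,*

$$\eta(\hat\pi)\ge\ell\ge\eta(\pi)-28\kappa(\pi)-\epsilon .$$

*(ii) With an incumbent, let $\Gamma(\pi)=\min_{u\in\mathcal U}[J(\pi,u)-J(\bar\pi,u)]$. Then*

$$\Gamma(\hat\pi)\ge\max\big\{0,\ \Gamma(\pi)-28\kappa(\pi)-28\kappa(\bar\pi)-\epsilon\big\}.$$

*(iii) Let $\mathcal W=\{(u_i,b_i)\}_{i=1}^m$. Let $\Psi:\mathbb R^m\to\mathbb R$ be concave, nondecreasing and computable to any precision in polynomial time, with $\Psi(v+t\mathbf 1)=\Psi(v)+t$. Running the algorithm without an incumbent on $f(x)=\Psi\big((L(x;u_i,b_i))_i\big)$ gives*

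$$\Psi\big((J(\hat\pi,u_i))_i\big)\ge\Psi\big((J(\pi,u_i))_i\big)-28\kappa(\pi)-\epsilon .$$

*Proof.* See Appendix C. □

The monotonicity in (ii) is exact: the output is at least as good as the incumbent in every model. This part has content even for the rectangular balls of [7]. Part (iii) includes the Bayesian mean, the conditional value-at-risk over models, and minimax regret.

*Discussion of the assumptions:* The error in (i) involves only the comparator's nominal visitation measure. Rows that the comparator avoids may be completely uncertain, and the adversary may leave the support of $P_0$. The bound does not depend on $|\mathcal S|$, $|\mathcal A|$ or the dimension of $\mathcal U$. It is informative only when $\kappa(\pi)$ is small, and Theorem 3 shows that this restriction is unavoidable. We have not optimized the constant 28.

*Sample complexity:* The nominal kernel may be replaced by an estimate.

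**Proposition 1.** *Suppose that $\mathcal U$ is known and $h_u\le c$ on $\mathcal U$. Let each row of a kernel $\hat P$ be within total variation distance $\xi(s,a)\le1$ of the corresponding row of $P_0$. Run Algorithm 1 without an incumbent, using $\hat P$ in place of $P_0$ and $\mathcal U\times\{2c\mathbf 1+5\xi\}$ in place of $\mathcal W$. Then, for every policy $\pi$,*

$$\eta(\hat\pi)\ge\eta(\pi)-56cH-129\min\big\{H\|\xi\|_\infty,\ (1+H)\langle\rho_\pi,\xi\rangle\big\}-\epsilon .$$

*Proof.* See Appendix C. □

Suppose that each row is estimated from $N(s,a)$ independent samples. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, the hypothesis holds with probability $1-\delta$ for

$$\xi(s,a)^2=\min\Big\{1,\ \frac{|\mathcal S|+\log(|\mathcal S||\mathcal A|/\delta)}{2N(s,a)}\Big\}.$$

Thus $\tilde O(|\mathcal S|^2|\mathcal A|H^2\epsilon^{-2})$ nominal samples give error $O(cH+\epsilon)$. The second term of the minimum shows that data are needed only where the comparator goes in the nominal model.

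## IV. Lower Bounds

**Theorem 3.** *There is an absolute constant $\alpha>0$ with the following property. Fix rational $\gamma\in[1/2,1)$ and $c>0$, and put $\Delta=\min\{1,cH\}$. Among instances with $h_u\le c$ on $\mathcal U$:*

*(i) It is NP-hard to find a policy with $\eta(\pi)\ge\sup_{\pi'}\eta(\pi')-\alpha\Delta$. This holds even if $\mathcal U$ is a linear image of a cube and the agent makes only one binary decision.*

*(ii) There is an instance with two models in which every stationary policy loses at least $\alpha\Delta$.*

*(iii) There is an instance, with $\mathcal U$ a line segment, in which the optimal policies for the nominal model and for the $s$- and $(s,a)$-rectangular hulls all lose at least $\alpha\sqrt\Delta$.*

*Proof.* See Appendix D. □

Together with Theorem 2(i), this shows that, unless P = NP, the best error achievable in polynomial time is

$$\Theta\Big(\min\Big\{1,\frac{c}{1-\gamma}\Big\}\Big).$$

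The same threshold holds for the problem in Theorem 2(ii), because an incumbent with a constant return reduces it to robust planning. The hard instances have $\chi^2$ radius at most $c$, so the threshold is also the same for KL and $\chi^2$ radii.

## V. Conclusion

Up to second order in the uncertainty, every robust MDP is a concave maximization against a linear adversary. Computational hardness and the need for memory both appear at exactly that order. Three questions remain open here: the best constant, whether a mixing time can replace the horizon for convex sets, and how to combine the surrogate with function approximation.

## Appendix A: Useful Lemmas

**Lemma 2 (One-step bound).** *Let $p,p'$ be distributions on $\mathcal Y$, and put $h=\sum_y(\sqrt{p'(y)}-\sqrt{p(y)})^2$. Let $V:\mathcal Y\to[1,2]$ and $w:\mathcal Y\to[\frac12,2]$, with $\langle p,w\rangle=1$. Then*

$$\log\langle p',V\rangle\ge\sum_y p(y)w(y)\log\frac{V(y)}{w(y)}+\langle p'-p,w\rangle-7h .$$

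*Proof.* Put $v=V/\langle p,V\rangle$, $t=\langle p'-p,v\rangle$ and $M=\sum_y p\,(w-v)^2$. Since $\langle p,v\rangle=\langle p,w\rangle=1$,

$$\log\langle p',V\rangle-\sum_y pw\log\frac Vw=\log(1+t)+\sum_y p\Big(w\log\frac wv-w+v\Big).$$

The function $v$ takes values in $[\frac12,2]$ and has oscillation at most 1. The total variation distance between $p$ and $p'$ is at most $\sqrt h$. Hence $t\ge-\frac12$ and $t^2\le h$, which gives $\log(1+t)\ge t-t^2\ge t-h$.

The second derivative of $w\log w$ is at least $\frac12$ on $(0,2]$, so the last sum is at least $M/4$. The displayed expression is therefore at least $t+M/4-h$.

Now write $d=\sqrt{p'}-\sqrt p$, so that $p'-p=2\sqrt p\,d+d^2$. By Cauchy–Schwarz and $|w-v|\le\frac32$,

$$\langle p'-p,w\rangle-t=\langle p'-p,w-v\rangle\le2\sqrt{Mh}+\tfrac32h\le\tfrac14M+\tfrac{11}2h .$$

Thus $t+M/4-h\ge\langle p'-p,w\rangle-\frac{13}2h$. □

*Notation for histories:* Fix a policy $\pi$, defined on all histories, including those of nominal probability zero. For $\tau=(s_0,a_0,\dots,s_t)$, put

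$$\mu(\tau)=\gamma^t\Pr\nolimits_{\pi,P_0}(\tau),\qquad \mu(\tau,a)=\mu(\tau)\pi(a|\tau).$$

Write $p_u(\cdot|\tau,a)$ and $r(\tau,a)$ for the values at the last state of $\tau$. Let $W_u(\tau)$ be one plus the normalized return of the continuation of $\pi$ after $\tau$ under $P_u$. Define

$$V_u(\tau,a,s')=W_u(\tau as'),\qquad V_u(\tau,a,\bot)=1+r(\tau,a),$$

$$Q_u(\tau,a)=\langle p_u(\cdot|\tau,a),V_u(\tau,a,\cdot)\rangle .$$

All these values lie in $[1,2]$, and $W_u(\tau)=\sum_a\pi(a|\tau)Q_u(\tau,a)$. Set

$$D_\pi(u)=\sum_{\tau,a}\mu(\tau,a)\big\langle (p_u-p_0)(\cdot|\tau,a),\,V_0(\tau,a,\cdot)\big\rangle .\tag{7}$$

We have $\sum_\tau\mu(\tau)=H$ and $\mu(\tau as')=\mu(\tau,a)p_0(s'|\tau,a)$. Hence every bounded function $F$ of histories satisfies

$$\sum_\tau\mu(\tau)F(\tau)-\sum_{\tau,a,s'}\mu(\tau,a)p_0(s'|\tau,a)F(\tau as')=F(s_0).\tag{8}$$

*Proof of Lemma 1.* At $(\tau,a)$, apply Lemma 2 with $p=p_0$, $p'=p_u$, $V=V_u$ and $w=V_0/Q_0$. Here $h=\gamma h_u\le h_u$. Multiplying by $Q_0\le2$ and rearranging gives

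$$Q_0\log\frac{Q_u}{Q_0}\ge\sum_y p_0V_0\log\frac{V_u}{V_0}+\langle p_u-p_0,V_0\rangle-14h_u .$$

The term $y=\bot$ vanishes. Put $F=W_0\log(W_u/W_0)$. By the log-sum inequality,

$$F(\tau)\ge\sum_a\pi(a|\tau)\,Q_0\log\frac{Q_u}{Q_0}.$$

Multiply by $\mu(\tau)$, sum over $\tau$, and apply (8). Using $\log t\le t-1$, we obtain

$$J(\pi,u)-J(\pi,0)\ge F(s_0)\ge D_\pi(u)-14\langle\rho_\pi,h_u\rangle .$$

Now replace $r$ by $1-r$ and keep $\pi$ fixed. Each value $V$ becomes $3-V$, so $J(\pi,u)-J(\pi,0)$ and $D_\pi(u)$ both change sign. This gives the opposite bound. □

**Lemma 3 (Ellipsoid method).** *Let $f$ be continuous and concave on a nonempty rational polytope given by linear constraints, with $|f|\le R$ and $R\geq 1$. Suppose that $f$ can be evaluated at rational points of the polytope to any precision in polynomial time. Then a feasible rational $\epsilon$-maximizer can be found in time polynomial in the input length, $\log R$ and $\log(1/\epsilon)$.*

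*Proof.* We use the following result [21, Sec. 4.3]. Given a weak membership oracle for a convex body, together with an inner and an outer ball, a linear function can be weakly maximized in polynomial time. That is, one finds a point within $\delta$ of the body whose objective is at least that of every $\delta$-interior point, minus $\delta$.

Linear programming provides the affine hull of the polytope and a relative interior ball of polynomial bit size. In coordinates on this hull, apply the result to the body $\{(x,t):-R-1\le t\le f(x)\}$ with objective $t$. Evaluating $f$ supplies the membership oracle.

Let $\varrho$ be the radius of the body's inner ball. Moving the output a fraction $\delta/\varrho$ of the way to the ball's center makes it feasible. The same move makes a true maximizer $\delta$-interior. The total loss is $O(\delta+R\delta/\varrho)$, so a $\delta$ of polynomial bit size suffices. □

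## Appendix B: Proof of Theorem 1

*a) The surrogate is a lower bound:* Fix $x\in\mathcal X$ and an admissible $(u,b)$. Since $\pi_x$ is stationary, its values under $P_u$ can be written as $W(s)$, $Q(s,a)$ and $V(s,a,y)$. Put $q(s)=\sum_aq(s,a)$. Jensen's inequality gives

$$q(s)\log W(s)\ge\sum_aq(s,a)\log Q(s,a).\tag{9}$$

If $q(s,a)>0$, then $w=z(s,a,\cdot)/q(s,a)$ satisfies the hypotheses of Lemma 2, by (1) and (2). Suppressing the arguments $(s,a)$, we obtain

$$\begin{aligned}q\log Q\ge{}&\sum_{s'}p_0(s')z(s')\log W(s')+(1-\gamma)z(\bot)\log(1+r)\\&-\sum_yp_0(y)z(y)\log\frac{z(y)}q+\gamma\sum_{s'}u(s')z(s')-7qb .\end{aligned}$$

If $q(s,a)=0$, every term is zero. Sum over $(s,a)$. By (3), the first term on the right sums to

$$\sum_sq(s)\log W(s)-\lambda\log W(s_0).$$

Combining this with (9) and cancelling $\sum_sq(s)\log W(s)$ yields

$$\lambda\log W(s_0)\ge L(x;u,b)-(\lambda-1-\lambda\log\lambda).$$

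Therefore

$$L(x;u,b)\le\lambda-1+\lambda\log\frac{W(s_0)}\lambda\le W(s_0)-1=J(\pi_x,u).$$

*b) The surrogate is tight:* Given $\pi$, define $x^\pi$ by $\lambda=W_0(s_0)$ and

$$q(s,a)=\sum_{\tau}\mu(\tau,a)Q_0(\tau,a),\qquad z(s,a,y)=\sum_{\tau}\mu(\tau,a)V_0(\tau,a,y),$$

where both sums range over the histories that end in $s$.

All values lie in $[1,2]$, so (1) holds and $q\le2\rho_\pi$. The definition of $Q_0$ gives (2). For (3), note that $\sum_aq(s,a)=\sum_\tau\mu(\tau)W_0(\tau)$, and separate the history $\tau=(s_0)$ from the longer ones. Hence $x^\pi\in\mathcal X$.

Let $\varphi(t)=t\log t$. We apply, in turn, the log-sum inequality, the convexity of $\varphi$, and (8) with $F=\varphi(W_0)$:

$$\begin{aligned}\sum_{s,a,y}p_0z\log\frac zq&\le\sum_{\tau,a}\mu(\tau,a)\Big[\sum_yp_0\,\varphi(V_0)-\varphi(Q_0)\Big]\\&\le\sum_{\tau,a}\mu(\tau,a)\sum_yp_0\,\varphi(V_0)-\sum_\tau\mu(\tau)\varphi(W_0(\tau))\\&=(1-\gamma)\sum_{s,a}\rho_\pi(s,a)\varphi\big(1+r(s,a)\big)-\varphi(\lambda).\end{aligned}$$

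Since $z(s,a,\bot)=\rho_\pi(s,a)(1+r(s,a))$, this says that $L_0(x^\pi)\ge\lambda-1=J(\pi,0)$. By (7), the middle term of (4) equals $D_\pi(u)$. Therefore

$$L(x^\pi;u,b)\ge J(\pi,0)+D_\pi(u)-14\langle\rho_\pi,b\rangle\ge J(\pi,u)-28\langle\rho_\pi,b\rangle,$$

where the last step is Lemma 1. □

## Appendix C: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The polytope $\mathcal X$ has $O(|\mathcal S|^2|\mathcal A|)$ variables and constraints. The function $f$ in (6) is continuous and concave, and $|f|=O(H)$ because $\sum q\le4H$. Evaluating it takes one linear minimization over $\mathcal W$. Applying Lemma 3 with accuracy $\epsilon/2$, and then evaluating $f(\hat x)$ from below within $\epsilon/2$, implements Step 2.

(i) Theorem 1 gives

$$\eta(\hat\pi)\ge f(\hat x)\ge\ell\ge f(x^\pi)-\epsilon\ge\eta(\pi)-28\kappa(\pi)-\epsilon .$$

(ii) By Lemma 1, every $(u,b)\in\mathcal W$ satisfies

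$$J(\bar\pi,u)\le B(u,b)\le J(\bar\pi,u)+28\kappa(\bar\pi).$$

Together with Theorem 1, this gives

$$\Gamma(\pi_{\hat x})\ge\ell\ge\Gamma(\pi)-28\kappa(\pi)-28\kappa(\bar\pi)-\epsilon .$$

Since $\Gamma(\bar\pi)=0$, Step 3 ensures that $\Gamma(\hat\pi)\ge\max\{0,\ell\}$.

(iii) The function $f$ is concave because $\Psi$ is concave and nondecreasing. Monotonicity and the translation property make $\Psi$ 1-Lipschitz in the supremum norm, so Lemma 3 applies. The chain of inequalities in (i) then holds with $\Psi$ in place of the minimum. □

*Proof of Proposition 1.* Let $\hat L$ and $\hat\rho_\pi$ be defined from $\hat P$, and put $e=P_0-\hat P$ and $b'=2c\mathbf 1+4\xi$. Then $P_u=\hat P+(u+e)$. The squared Hellinger distance is at most twice the total variation distance, and its square root is a metric. Hence $(u+e,b')$ is admissible with respect to $\hat P$.

By (1), the oscillation of $z(s,a,\cdot)$ is at most $\frac32q(s,a)$. Thus $|\gamma\sum ez|\le\frac32\langle q,\xi\rangle$. Formula (4) makes sense for all arrays $(u,b)$, and it gives

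$$0\le\hat L(x;u+e,b')-\hat L(x;u,b'+\xi)\le\tfrac{17}2\langle q,\xi\rangle .$$

By Theorem 1(i), the algorithm's objective is therefore a lower bound on $\eta(\pi_x)$. By Theorem 1(ii), its maximum is at least

$$\eta(\pi)-28\langle\hat\rho_\pi,b'\rangle-17\langle\hat\rho_\pi,\xi\rangle=\eta(\pi)-56cH-129\langle\hat\rho_\pi,\xi\rangle .$$

Clearly $\langle\hat\rho_\pi,\xi\rangle\le H\|\xi\|_\infty$. For the other bound, couple the stopped trajectories under $P_0$ and $\hat P$ maximally at each step. They separate with probability at most $\langle\rho_\pi,\xi\rangle$. After separation, the expected remaining sum of $\xi$ is at most $H$. Hence $\langle\hat\rho_\pi,\xi\rangle\le(1+H)\langle\rho_\pi,\xi\rangle$. □

## Appendix D: Proof of Theorem 3

### A. A majority test

Let $T=2k+1$ be the largest odd integer not exceeding $H$, so that $T\ge H/3$. Choose a rational $\delta$ between $\frac14\sqrt{\Delta/H}$ and $\frac12\sqrt{\Delta/H}$. Then

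$$\delta^2\le c,\qquad \Delta/48\le T\delta^2\le1/4 .$$

A *test with bias* $\theta\in[-\delta,\delta]$ consists of $T$ transitions. Each one tosses a $\pm1$ coin with mean $\theta$, and the state records the time and the running sum. The outcome of the test is the sign of the final sum.

The nominal bias is zero, and all transitions outside tests are known exactly. Every row therefore has $\chi^2$ divergence at most $\delta^2\le c$ from its nominal value.

The expected outcome $m(\theta)$ is odd and increasing in $\theta$, with

$$m'(\theta)=T\binom{2k}{k}4^{-k}(1-\theta^2)^k\ge T\cdot\frac1{2\sqrt T}\cdot\frac78\geq\frac{\sqrt T}3 .$$

Thus the rational number $\nu=m(\delta)\in(0,1)$ satisfies $\nu^2\ge\Delta/432$.

Each instance below is padded so that it enters one of two absorbing states at time $2T+2$. The winning state has reward 1, and all other states have reward 0. The return is $g$ times the probability of winning, where $g=\gamma^{2T+2}\ge\gamma^{3H}\ge1/64$.

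### B. The three instances

(i) For a graph $G$, let $\mathrm{cut}(G)$ be the largest fraction of its edges that cross a cut. There are rational constants $0<\sigma_1<\sigma_2<1$ for which it is NP-hard to distinguish $\mathrm{cut}(G)\le\sigma_1$ from $\mathrm{cut}(G)\ge\sigma_2$ [22].

Give each vertex $i$ a bias $\theta_i\in[-\delta,\delta]$. The *risky* initial action draws a uniform edge $\{i,j\}$, records it in the state, and runs two tests with biases $\theta_i$ and $\theta_j$. The first outcome is also recorded, and the agent wins if the outcomes agree. The instance has polynomial size, and $u$ is linear in $\theta$. The return is

$$\frac g2\Big(1+\mathbb E_{\{i,j\}}\,m(\theta_i)m(\theta_j)\Big).$$

This is multilinear in the numbers $m(\theta_i)\in[-\nu,\nu]$, so its minimum is attained at a vertex of the cube. That minimum is $R(\mathrm{cut}(G))$, where

$$R(\sigma)=\frac g2\big(1+\nu^2(1-2\sigma)\big).$$

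Add a *safe* initial action with the known return $R((\sigma_1+\sigma_2)/2)$. The robust returns of the two actions differ by at least $g\nu^2(\sigma_2-\sigma_1)/2$, and $\eta$ is affine in the probability of choosing the risky action. Any policy that loses less than $g\nu^2(\sigma_2-\sigma_1)/4$ must therefore put probability above $\frac12$ on the better action. This decides the gap problem.

(ii) Let all coins share one bias $\theta\in\{-\delta,\delta\}$. Run one test, and then send both outcomes to the same state. There the agent names a sign, and it wins if a second test has that outcome.

Averaged over the two models, every stationary policy has return $g/2$, so its robust return is at most $g/2$. The policy that repeats the first outcome has return $g(1+\nu^2)/2$ in both models. The loss is at least $g\nu^2/2$.

(iii) Let all coins share one bias $\theta\in[-\delta,\delta]$. The first initial action runs a test and wins on the outcome $+1$. The second loses outright with probability $\nu/2$. Otherwise it draws a uniform sign, records it in the state, and wins if a test has that outcome.

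In either rectangular hull, the adversary can bias every toss against the required sign. The returns, divided by $g/2$, are as follows.

| | First action | Second action |
|---|---|---|
| Nominal model | $1$ | $1-\nu/2$ |
| Worst case over a rectangular hull | $1-\nu$ | $(1-\nu/2)(1-\nu)$ |
| Worst case over $\mathcal U$ | $1-\nu$ | $1-\nu/2$ |

The nominal and rectangular planners strictly prefer the first action, and so they lose $g\nu/4$.

Since $g\ge1/64$ and $\nu^2\ge\Delta/432$, a single absolute constant $\alpha$ serves for all three parts. □
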